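# The cost of summable errors in the inexact alternating directions method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal alternating directions method (ADM) of He, Liao, Han and Yang converges when the errors in its sub-problems are summable. We determine how many operator evaluations this requirement costs, in the worst case over Lipschitz problems of arbitrary dimension. Keeping the sum of the errors below a prescribed bound takes order $N\ln\ln N$ evaluations in the first $N$ iterations, for infinitely many $N$. We also find the cost of any nonincreasing tolerance sequence, when the bounds on the parameter changes are nonincreasing too. The lower bounds allow randomization, any inner solver and any warm start, and they hold already for smooth convex programs. They assume scalar, possibly adaptive, parameters and a total error that is small relative to the initial distance. For a constant proximal parameter, an extrapolated warm start attains their leading terms exactly for cocoercive operators, and within a factor of four for monotone operators and for convex programs.

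**Key words.** variational inequality – alternating directions method – inexact method – oracle complexity – lower bound

## 1. Introduction

Let $f$ and $g$ be monotone operators on nonempty closed convex subsets $\mathcal X$ and $\mathcal Y$ of Euclidean spaces. We consider the variational inequality (VI) with operator $(f,g)$ and coupling constraint $Ax+By=b$. Its primal-dual form asks for $z^*=(x^*,y^*,\lambda^*)\in\mathcal Z=\mathcal X\times\mathcal Y\times\mathbb R^l$ with

$$
(z-z^*)^T\begin{pmatrix}f(x^*)-A^T\lambda^*\\ g(y^*)-B^T\lambda^*\\ Ax^*+By^*-b\end{pmatrix}\ge0,\qquad\forall z\in\mathcal Z. \tag{1.1}
$$

We write $\mathcal Z^*$ for the solution set.

He, Liao, Han and Yang [10] proposed the following variant of the ADM of Gabay and Mercier [8]. Given $z^k$ and symmetric positive definite matrices $H_k,R_k,S_k$, one chooses $x^{k+1}\in\mathcal X$ near the solution $\tilde x^{k+1}$ of the VI on $\mathcal X$ with operator

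$$
f(x)-A^T[\lambda^k-H_k(Ax+By^k-b)]+R_k(x-x^k). \tag{1.2}
$$

Next one chooses $y^{k+1}\in\mathcal Y$ near the solution $\tilde y^{k+1}$ of the VI on $\mathcal Y$ with operator

$$
g(y)-B^T[\lambda^k-H_k(Ax^{k+1}+By-b)]+S_k(y-y^k), \tag{1.3}
$$

and sets

$$
\lambda^{k+1}=\lambda^k-H_k(Ax^{k+1}+By^{k+1}-b). \tag{1.4}
$$

Let $e_k=\max\{\|x^{k+1}-\tilde x^{k+1}\|,\|y^{k+1}-\tilde y^{k+1}\|\}$. For matrices of summable variation, convergence is proved in [10] under the rule

$$
e_k\le\nu_k\quad\text{for all }k, \tag{T}
$$

where $\{\nu_k\}$ is a summable sequence of tolerances. We also consider the weaker rule

$$
\sum_{k\ge0}e_k\le E, \tag{S}
$$

which prescribes only the total error and leaves its distribution free.

Such rules go back to Rockafellar [18] and, for the ADM, to Eckstein and Bertsekas [5]. The last section of [10] points to a trade-off between the work in one iteration and the number of iterations. Upper and lower bounds on the number of iterations are now available [4,11,12]. For the work, the usual estimate applies a linearly convergent inner solver and gives order $\ln(1/\nu_k)$ evaluations in iteration $k$. For nonincreasing summable tolerances this estimate is at least of order $\ln k$. Machart, Anthoine and Baldassarre [14] optimize upper bounds of this kind for proximal gradient methods. Lin, Mairal and Harchaoui [13] use extrapolated warm starts in an accelerated proximal scheme, and suggest that its logarithmic factor may be unavoidable. Carmon et al. [3] remove that factor by changing the error criterion. Relative error methods [1,6,19] likewise replace summability by another test and modify the outer step.

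These works do not determine the cost of summability itself. Nor does it follow by adding the known lower bounds for a single sub-problem [15,16,17]. All sub-problems contain the same $f$, so one evaluation could help with many of them, and earlier iterates help to predict later ones. We know of no earlier lower bound on the total cost of (T) or (S).

To state our results, take $H_k=\beta_kI$ and $R_k=S_k=rI$, where $\beta_k$ may be adaptive, has summable variation, and stays between positive bounds. Let $Q_N$ be the worst-case number of evaluations per operator in the first $N$ iterations, over problems of all dimensions with Lipschitz constant $L$. Suppose that the total permitted error is at most a small constant times the bound on $\operatorname{dist}(z^0,\mathcal Z^*)$. Theorems 2 and 3 give the following.

* Under (S), the smallest attainable value of $\limsup Q_N/(N\ln\ln N)$ lies between $\kappa/2$ and $\bar\kappa/2$.
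* Under (T), if the tolerances and the bounds on the parameter changes are nonincreasing, the best $Q_N$ lies between $(\kappa-o(1))\Lambda_N$ and $(\bar\kappa+o(1))\Lambda_N$, where

$$
\Lambda_N=\sum_{k<N}\ln^+\frac1{N\nu_k},\qquad \ln^+t=\max\{0,\ln t\}. \tag{1.5}
$$

Here $\kappa=1/\ln(1/q)$, and $q$ and $\bar\kappa$ depend on the class of operators:

| class | $q$ | $\bar\kappa$ |
|---|---|---|
| $\mathcal C$: cocoercive | $L/(L+2r)$ | $\kappa$ |
| $\mathcal M$: monotone | $L/(L+2r)$ | $4\kappa$ |
| $\mathcal G$: gradients of convex functions | $(\sqrt{L+r}-\sqrt r)/(\sqrt{L+r}+\sqrt r)$ | $4\kappa$ |

In this setting, then, the usual $\ln k$ can be reduced to $\ln\ln k$ and no further. For cocoercive operators both leading constants are exact.

Section 2 fixes the model and collects inner solvers. Section 3 constructs the hard problems and proves the lower bounds. Section 4 gives the matching implementation, and Section 5 discusses consequences and limits.

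## 2. Preliminaries

All norms are Euclidean, $P_{\mathcal X}$ is the projection onto $\mathcal X$, and $t_+=\max\{t,0\}$. We fix $L>0$, $\Delta>0$, $M\ge1$, $r\in[1/M,M]$, and a nonnegative summable sequence $\{\eta_k\}$.

**Definitions.** a) An operator is in $\mathcal M$ if it is monotone and $L$-Lipschitz on its domain.

b) It is in $\mathcal C$ if $\|f(x)-f(x')\|^2\le L(x-x')^T(f(x)-f(x'))$ on its domain. Equivalently, $f-\frac L2I$ is $\frac L2$-Lipschitz.

c) It is in $\mathcal G$ if it is in $\mathcal M$ and is the restriction of the gradient of a $C^1$ function.

One of these classes is fixed throughout, with $q,\kappa,\bar\kappa$ as in the table.

**Assumption A.** Both $f$ and $g$ belong to the chosen class, $\|A\|\le1$, $\|B\|\le1$, $z^0\in\mathcal Z$, and $\operatorname{dist}(z^0,\mathcal Z^*)\le\Delta$.

**Condition C′.** For all $k$, we have $M^{-1}I\preceq H_k,R_k,S_k\preceq MI$ and

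$$
\|H_{k+1}-H_k\|+\|R_{k+1}-R_k\|+\|S_{k+1}-S_k\|\le\eta_k .
$$

An individual sequence of matrices satisfies Condition C of [10] exactly when it satisfies Condition C′ for some $M$ and $\{\eta_k\}$. For the less obvious implication, note that positive semidefinite matrices of the form $(1+\eta_k)R_k-R_{k+1}$ have summable traces. The form C′ gives constants independent of the dimension.

An *implementation* is a possibly randomized algorithm that knows $A,B,b,\mathcal X,\mathcal Y,z^0$ and the constants above. It learns about $f$ and $g$ only by evaluating them at points of $\mathcal X$ and $\mathcal Y$ of its choice. All other computation and all memory are free. It selects matrices satisfying Condition C′ and outputs $x^1,y^1,x^2,y^2,\dots$, with multipliers given by (1.4). It is *scalar* if $H_k=\beta_kI$ and $R_k=r_kI$ with $r_k\le r$. This permits the self-adaptive penalty rule (5.2) of [10].

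The *cost* $Q_N$ is the supremum of the number of evaluations of either operator made before $z^N$ is output. The supremum is over all problems satisfying Assumption A, in all dimensions, and over all random choices. An implementation *meets* (T) or (S) if, on each such problem, the rule holds with probability at least $1/2$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L,r,M$ and $\sum\eta_k$.

The first lemma is standard. Its second and third schemes are variants of those in [20] and [2]. We include the calculations because the exponents matter.

**Lemma 1.** *Let $\psi$ be a known quadratic function with $rI\preceq\nabla^2\psi\preceq2MI$, and let $\tilde x$ solve the VI on $\mathcal X$ with operator $f+\nabla\psi$. From any $x_0\in\mathcal X$, at most $t$ evaluations of $f$ yield $x_t\in\mathcal X$ with*

$$
\|x_t-\tilde x\|\le Ce^{-t/\bar\kappa}\|x_0-\tilde x\|. \tag{2.1}
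$$

*One evaluation determines $\|x_0-\tilde x\|$ within a constant factor.*

*Proof.* Let $\Pi_a(\xi,x)$ minimize $\xi^Tx'+\psi(x')+\frac a2\|x'-x\|^2$ over $x'\in\mathcal X$. It is a $1/(a+r)$-Lipschitz function of $ax-\xi$, and $\tilde x=\Pi_a(f(\tilde x),\tilde x)$. In class $\mathcal C$, the map $x\mapsto\Pi_{L/2}(f(x),x)$ is therefore a contraction with factor $q$.

In class $\mathcal M$, put $\bar x=\Pi_L(f(x),x)$, $d=f(\bar x)-f(x)$ and $x^+=P_{\mathcal X}[\bar x-d/(L+2r)]$. The inequalities defining $\bar x$ and $\tilde x$ give

$$
(d+L(x-\bar x))^T(\bar x-\tilde x)\ge r\|\bar x-\tilde x\|^2 .
$$

Since $\|d\|\le L\|x-\bar x\|$, it follows that

$$
L\|x-\tilde x\|^2\ge(L+2r)\|\bar x-\tilde x\|^2-2d^T(\bar x-\tilde x)+\frac{\|d\|^2}{L}\ge(L+2r)\|x^+-\tilde x\|^2 .
$$

Thus two evaluations reduce the distance by the factor $\sqrt q$.

In class $\mathcal G$, let $\Psi$ be a potential of $f+\nabla\psi$. For $0<\theta\le1$ and $x,\bar x\in\mathcal X$, put

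$$
x^+=\Pi_{L\theta}\big(f((1-\theta)\bar x+\theta x),x\big),\qquad \bar x^+=(1-\theta)\bar x+\theta x^+ .
$$

The descent lemma, convexity, and the $(L\theta+r)$-strong convexity of the problem defining $x^+$ give

$$
\Psi(\bar x^+)-\Psi(\tilde x)+\tfrac{\theta(L\theta+r)}2\|x^+-\tilde x\|^2\le(1-\theta)(\Psi(\bar x)-\Psi(\tilde x))+\tfrac{L\theta^2}2\|x-\tilde x\|^2 .
$$

Take $\theta=1$ once, and afterwards the root of $L\theta^2=(1-\theta)r$. The left side then contracts by $1-\theta$ per evaluation. This proves (2.1), because

$$
\ln\tfrac1{1-\theta}=2\operatorname{arsinh}\sqrt{r/(4L)}\ge\operatorname{arsinh}\sqrt{r/L}=\tfrac12\ln\tfrac1q .
$$

Finally, for an $r$-strongly monotone, $L'$-Lipschitz operator $F$, the residual $\|x_0-P_{\mathcal X}[x_0-F(x_0)]\|$ lies between $r/(1+L')$ and $2+L'$ times the distance from $x_0$ to the solution (see [7, Theorem 2.3.3]). □

## 3. A hard family of problems and its main properties

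We write $x=(u,v)$ with $u$ in the plane, which we identify with $\mathbb C$. The linear constraint makes $u$ move along a slow spiral. We cover the relevant part of the plane by small cells and attach to each cell a hidden chain of coordinates of $v$. A chain can be explored only by evaluations in its cell, and different iterations need disjoint cells.

Slow rotations are familiar worst cases for the proximal point method [9]. Chains are the classical device of [15,16], and thresholds were used against randomized algorithms in [21]. The new step is to place about $N$ independent chains in one operator so that the method must solve nearly all of them, however it steers its errors and parameters.

We begin with the spiral. Let $\delta=N^{-1/2}$, $u^0=1$ and $\lambda^0=\mathrm i$. Suppose that for $0\le k<N$

$$
\begin{gathered}
(r_k+(1+\beta_k)\delta^2)\,\tilde u^{k+1}=r_ku^k+\delta\lambda^k-\varphi_k,\qquad |\varphi_k|\le\delta^3,\\
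|u^{k+1}-\tilde u^{k+1}|\le e_k,\qquad \lambda^{k+1}=\lambda^k-\beta_k\delta u^{k+1},
\end{gathered} \tag{3.1}
$$

where $\beta_k$ and $r_k$ satisfy Condition C′. Given $c_1>0$, call an index $k<N$ *regular* if

$$
\sum_{i=k}^{k'}(e_i+\eta_i)\le c_1\frac{k'-k+1}N\qquad\text{for all }k\le k'<N .
$$

For every integer $k_0\ge0$,

$$
\#\{k\in[k_0,N):k\text{ is not regular}\}\le\frac N{c_1}\sum_{i=k_0}^{N-1}(e_i+\eta_i). \tag{3.2}
$$

This is the one-sided Hardy–Littlewood inequality. To prove it, take the first irregular index together with a violating interval, and repeat to the right of that interval. The resulting intervals are disjoint and cover the irregular indices.

**Lemma 2.** *There are positive constants $c_0\le1$, $c_1,c_2,C_0,N_0$, depending only on $M$ and $\sum\eta_k$, with the following property. If $N\ge N_0$, (3.1) holds, and $\sum_{k<N}e_k\le c_0$, then $|u^{k+1}|\ge1/C_0$ and $|\tilde u^{k+1}|\le C_0$ for all $k<N$. Moreover,*

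$$
|\tilde u^{k'+1}-\tilde u^{k+1}|\ge7c_2\delta\qquad\text{whenever $k$ is regular and }k<k'<N. \tag{3.3}
$$

*Proof.* All constants in this proof depend only on $M$ and $\sum\eta_k$. By (3.1), the pair $(u^{k+1},\lambda^{k+1})$ is within $C(e_k+\delta^3)$ of the image of $(u^k,\lambda^k)$ under

$$
P_k=\frac1{\pi_k}\begin{pmatrix}r_k&\delta\\-\beta_kr_k\delta&r_k+\delta^2\end{pmatrix},\qquad \pi_k=r_k+(1+\beta_k)\delta^2 .
$$

Put $\omega_k=\sqrt{\beta_kr_k-\delta^2/4}$ and $\xi_k=\delta/2+\mathrm i\omega_k$. Then $(1,\xi_k)$ is an eigenvector of $P_k$ with eigenvalue $\zeta_k=(r_k+\delta\xi_k)/\pi_k$, and $|\zeta_k|^2=\det P_k=r_k/\pi_k$. For large $N$,

$$
1-C\delta^2\le|\zeta_k|\le1-c\delta^2,\qquad c\delta\le\arg\zeta_k\le C\delta. \tag{3.4}
$$

Write $(u^k,\lambda^k)=a_k(1,\xi_k)+b_k(1,\bar\xi_k)$. These bases are uniformly well conditioned and $|\xi_{k+1}-\xi_k|\le C\eta_k$. Hence

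$$
|a_{k+1}-\zeta_ka_k|+|b_{k+1}-\bar\zeta_kb_k|\le C(e_k+\delta^3)+C\eta_k(|a_k|+|b_k|). \tag{3.5}
$$

Since $\sum_{k<N}(e_k+\delta^3)\le c_0+\delta\le2$, we obtain $|a_k|+|b_k|\le C$ for $k\le N$. This bounds $|\tilde u^{k+1}|$.

Next consider $\mu_k=\operatorname{Im}(\overline{u^k}\lambda^k)=\omega_k(|a_k|^2-|b_k|^2)$, with $\mu_0=1$. A real matrix multiplies this quantity by its determinant, so

$$
|\mu_{k+1}-\mu_k\det P_k|\le C(e_k+\delta^3).
$$

Therefore $\mu_k\ge(1-C/N)^N-C(c_0+\delta)\ge c$, if $c_0$ is small and $N_0$ is large. It follows that $|u^k|\ge|a_k|-|b_k|\ge c$.

Now let $j=k'-k\ge1$ and $Z=\zeta_{k+1}\cdots\zeta_{k'}$. Because $j\delta^2\le1$, (3.4) gives $|Z-1|\ge1-|Z|\ge cj\delta^2$. If $Cj\delta>\pi/2$, with $C$ from (3.4), this is at least a constant times $\delta$. Otherwise $\arg Z\in[c\delta,\pi/2]$, and $|Z-1|\ge\sin(c\delta)$. In both cases $|Z-1|\ge c(\delta+j\delta^2)$.

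For regular $k$, iterating (3.5) gives

$$
\begin{aligned}
|\tilde u^{k'+1}-\tilde u^{k+1}|&\ge|(Z-1)a_{k+1}+(\bar Z-1)b_{k+1}|-C\sum_{i=k}^{k'}(e_i+\eta_i+\delta^3)\\
&\ge c(\delta+j\delta^2)-C(c_1+\delta)j\delta^2 .
\end{aligned}
$$

Taking $c_1$ small and $N_0$ large proves (3.3). □

**The hard problems.** Fix $\gamma\in(0,L/2)$ and positive integers $N,m,n$.

*Cells.* Let $s=c_2\delta$. The *centres* are the points $p\in s(\mathbb Z+\mathrm i\mathbb Z)$ with $|p|\le C_0+s$. The *cell* of $p$ is the disc $|u-p|<2s$, so each point lies in at most 16 cells. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals 1 for $|u|\le1$ and 0 for $|u|\ge2$. Put $\chi_p(u)=\chi((u-p)/s)$.

*Constants.* For the classes $\mathcal C$ and $\mathcal M$, let

$$
\ell=\frac L2-\gamma,\qquad q_\gamma=\frac{L-2\gamma}{L+2r}.
$$

For the class $\mathcal G$, let

$$
\ell=\frac{L-2\gamma}4,\qquad q_\gamma=\frac\ell{\ell+\sigma},\qquad\text{where }\sigma>0,\quad \sigma=r+\gamma+\frac{\sigma\ell}{\sigma+\ell}.
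$$

In each case $q_\gamma\to q$ as $\gamma\to0$. With a constant $c_3\in(0,1]$ to be chosen, put

$$
\kappa_\gamma=\frac1{\ln(1/q_\gamma)},\qquad \rho=\frac{c_3}N,\qquad h=\frac{\gamma\rho}{16L},\qquad \tau=\frac{(1-q_\gamma)q_\gamma^mh}3 .
$$

*Chains.* The coordinates of $v$ are indexed by triples $(p,t,i)$, where $p$ is a centre, $1\le t\le m$ and $1\le i\le n$. For each $(p,t)$ there is a *hidden index* $i(p,t)$. Write $v_{p,t}$ for the coordinate $(p,t,i(p,t))$ and $\mathbf e_{p,t}$ for its unit vector. Let $v_{p,0}$ denote the constant $h$.

*Data.* Take

$$
\mathcal X=\mathbb R^2\times V,\qquad V=\Big\{v\ge0:\sum\nolimits_iv_i\le\rho\Big\},\qquad A(u,v)=\delta u,\qquad b=0,
$$

where the sum is over all coordinates. Take $\mathcal Y=\{0\}$, $B=0$ and $g=0$, and start from $u^0=1$, $v^0=0$, $\lambda^0=\mathrm i$. For $\mathcal C$ and $\mathcal M$, define

$$
f(u,v)=\Big(\delta^2u,\ \ \frac L2v-\ell\sum_{p,t}\chi_p(u)(v_{p,t-1}-\tau)_+\,\mathbf e_{p,t}\Big). \tag{3.6}
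$$

For $\mathcal G$, let $f$ be the gradient of

$$
\frac{\delta^2}2|u|^2+\frac\gamma2\|v\|^2+\frac\ell2\sum_{p,t}\chi_p(u)(v_{p,t-1}-v_{p,t}-\tau)_+^2 . \tag{3.7}
$$

In both cases we write $f(u,v)=(\delta^2u+\varphi(u,v),F(u,v))$. Only $f$ depends on the hidden indices.

**Lemma 3.** *There is $c_3>0$, independent of $N,m,n$ and the hidden indices, such that the following holds for $N\ge\max\{N_0,4,2/L\}$. The operator (3.6) is in $\mathcal C\subset\mathcal M$, and the gradient of (3.7) is in $\mathcal G$. In both cases $|\varphi|\le\delta^3$ on $\mathcal X$ and $\operatorname{dist}(z^0,\mathcal Z^*)\le2$.*

*Proof.* For fixed $u$, the map $F(u,\cdot)-\frac L2I$ is $(\frac L2-\gamma)$-Lipschitz. This is immediate for (3.6). The function (3.7) is $C^1$ and piecewise quadratic in $v$, with Hessians between $\gamma I$ and $(\gamma+4\ell)I=(L-\gamma)I$, which gives the same conclusion.

For $v\in V$ and fixed $p$, the vector of the $m$ positive parts in (3.6) or (3.7) has norm at most $h+\rho\le2\rho$. Also, $\|\nabla\chi_p\|\le C/\delta$ and $\|\nabla^2\chi_p\|\le C/\delta^2$, and at most 16 cells contain any $u$. Consequently:

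* $|\varphi|\le Cc_3^2\delta^3$;
* $\varphi$ is Lipschitz in $u$ with constant $K'=Cc_3^2\delta^2$;
* $\varphi$ is Lipschitz in $v$, and $F$ is Lipschitz in $u$, with constant $K=Cc_3\delta$.

The Lipschitz constant of $f-\frac L2I$ is therefore at most the largest eigenvalue of the nonnegative matrix

$$
\begin{pmatrix}L/2-\delta^2+K'&K\\K&L/2-\gamma\end{pmatrix}.
$$

For small $c_3$, depending on $\gamma$, we have $|\varphi|\le\delta^3$, $K'\le\delta^2/2$ and $K^2\le\gamma\delta^2/2$. The eigenvalue is then at most $L/2$, so both operators are in $\mathcal C$. The second is a gradient and hence lies in $\mathcal G$.

Finally, let $v^*$ solve the VI with operator $F(0,\cdot)$ on the compact set $V$. Together with $u^*=0$ and $\lambda^*=\varphi(0,v^*)/\delta$, it solves (1.1). Its distance from $z^0$ is at most $\sqrt2+2\delta^2\le2$. □

The next theorem is the main result of the paper.

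**Theorem 1.** *Let $N$ be as in Lemma 3, let $\varepsilon>0$, and let $n\ge(Q+N)\rho/(\tau\varepsilon)$. Draw the hidden indices independently and uniformly. Consider a scalar implementation that makes at most $Q$ evaluations of $f$ before it outputs $x^N$. With probability at least $1-\varepsilon$, the inequality $\sum_{k<N}e_k\le c_0$ implies*

$$
Q\ge\sum_{k\ \mathrm{regular}}t_k,\qquad t_k=\min\Big\{m,\Big\lfloor\kappa_\gamma\ln^+\frac h{2e_k}\Big\rfloor\Big\}. \tag{3.8}
$$

*Here $t_k=m$ if $e_k=0$.*

Since $h$ is a constant times $1/N$, each regular iteration pays separately for reducing its error from order $1/N$ to $e_k$. The proof uses two lemmas. The first shows that the exact solution of a sub-problem exposes a chain, whatever the previous iterate was.

**Lemma 4.** *Let $(\tilde u,\tilde v)$ solve sub-problem (1.2) of a scalar implementation. If $\chi_p(\tilde u)=1$, then*

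$$
\tilde v_{p,t}\ge hq_\gamma^t-\frac{\tau q_\gamma}{1-q_\gamma},\qquad1\le t\le m .
$$

*Proof.* The vector $\tilde v$ solves the VI on $V$ with operator $F(\tilde u,v)+r_k(v-v^k)$. Below, $F$ is evaluated at $(\tilde u,\tilde v)$. In case (3.7), define for every centre $p'$

$$
j_{p',t}=\ell\chi_{p'}(\tilde u)(\tilde v_{p',t-1}-\tilde v_{p',t}-\tau)_+\quad(1\le t\le m),\qquad j_{p',m+1}=0 .
$$

Then $F_{p',t}=\gamma\tilde v_{p',t}+j_{p',t+1}-j_{p',t}$, and $F_i=\gamma\tilde v_i$ on the other coordinates.

We first show that $\sum_i\tilde v_i<\rho$. Suppose that equality holds, and let $I$ be the support of $\tilde v$. Each coordinate in $I$ can be decreased within $V$, so $F_i+r_k(\tilde v_i-v_i^k)\le0$ for $i\in I$. Summing and using $v^k\in V$ gives $\sum_IF_i\le0$. In case (3.6), however,

$$
\sum\nolimits_IF_i\ge\tfrac L2\rho-\ell(\rho+16h)=\gamma\rho-16\ell h>0 .
$$

In case (3.7), a positive $j_{p',t}$ with $t\ge2$ forces $\tilde v_{p',t-1}>0$, so it occurs in the sum with a plus sign. Hence

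$$
\sum\nolimits_IF_i\ge\gamma\rho-\sum\nolimits_{p'}j_{p',1}\ge\gamma\rho-16\ell h>0 .
$$

Both cases give a contradiction.

Every coordinate can therefore be increased within $V$. Since $v^k\ge0$ and $r_k\le r$, we obtain

$$
F_i+r\tilde v_i\ge0\qquad\text{for all }i. \tag{3.9}
$$

We now omit the subscript $p$. It suffices to prove

$$
\tilde v_t\ge q_\gamma(\tilde v_{t-1}-\tau),\qquad1\le t\le m. \tag{3.10}
$$

For (3.6) this follows directly from (3.9).

For (3.7), inequality (3.9) reads $j_t\le j_{t+1}+(r+\gamma)\tilde v_t$. We claim that $j_t\le\sigma\tilde v_t$. This is clear when $j_{t+1}=0$, and in particular for $t=m$. If $0<j_{t+1}\le\sigma\tilde v_{t+1}$, then

$$
\tilde v_t\ge\tilde v_{t+1}+j_{t+1}/\ell\ge j_{t+1}(1/\sigma+1/\ell),
$$

and the equation for $\sigma$ gives $j_t\le\sigma\tilde v_t$. The claim follows by backward induction. Thus $\ell(\tilde v_{t-1}-\tilde v_t-\tau)\le\sigma\tilde v_t$, which is (3.10). □

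When the implementation evaluates $f$ at a point or outputs a point, let $N_p$ be the number of earlier evaluations whose $u$-component lies in the cell of $p$. Call the point *premature* if $v_{p,t}>\tau$ for some $p$ and some $t$ with $N_p<t\le m$.

**Lemma 5.** *In the setting of Theorem 1, the probability of a premature point, up to and including $x^N$, is at most $\varepsilon$.*

*Proof.* Consider a modified oracle that omits from (3.6) or (3.7) all terms with $t>N_p+1$. At a point that is not premature, these terms contribute nothing, because $v_{p,t-1}\le\tau$ and $v\ge0$. The true and modified runs thus agree up to and including the choice of the first premature point. It suffices to study the modified run, stopped if it exceeds $Q$ evaluations.

An answer of the modified oracle involves only cells containing the query point. In each such cell it uses only the indices $i(p,t)$ with $t\le N_p+1$. Reveal these indices together with the answer. When the next point is chosen, the indices with $t$ larger than the updated $N_p$ are still independent and uniform.

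A point of $V$ has fewer than $\rho/\tau$ coordinates larger than $\tau$. Its conditional probability of being premature is therefore at most $\rho/(\tau n)$. There are at most $Q+N$ points. □

*Proof of Theorem 1.* Suppose that no point is premature and $\sum_{k<N}e_k\le c_0$. The $u$-component of (1.2), together with (1.4) and Lemma 3, gives (3.1). For each regular $k$, Lemma 2 provides a centre $p(k)$ within distance $s$ of $\tilde u^{k+1}$. By (3.3) these centres are at least $5s$ apart, so their cells are disjoint.

Let $k$ be regular and $t=t_k\ge1$. Then $e_k\le hq_\gamma^t/2$, and Lemma 4 gives

$$
v^{k+1}_{p(k),t}\ge\frac{hq_\gamma^m}2-\frac{\tau q_\gamma}{1-q_\gamma}>\tau .
$$

Since $x^{k+1}$ is not premature, at least $t_k$ evaluations lie in the cell of $p(k)$. Summing over the disjoint cells gives (3.8), and Lemma 5 gives the probability. □

We now apply Theorem 1 to the two error rules.

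**Theorem 2.** *Let $Q_N$ be the cost of a scalar implementation, and let $c_0$ be as in Lemma 2.*

*a) Suppose that $\{\nu_k\}$ is positive, $\{\nu_k\}$ and $\{\eta_k\}$ are nonincreasing, and $\sum\nu_k\le c_0\Delta/4$. If the implementation meets (T), then*

$$
\liminf_{N\to\infty}\frac{Q_N}{\Lambda_N}\ge\kappa .
$$

*b) If the implementation meets (S) with $E\le c_0\Delta/4$, then*

$$
\limsup_{N\to\infty}\frac{Q_N}{N\ln\ln N}\ge\frac\kappa2 .
$$

*Proof.* To scale a hard problem by $\alpha>0$, replace $f,\mathcal X,z^0$ by $\alpha f(\cdot/\alpha),\alpha\mathcal X,\alpha z^0$. This preserves the class and multiplies distances and errors by $\alpha$.

a) We may assume that $Q_N$ is finite. Use the hard problem scaled by $\Delta/2$, with $Q=Q_N$, $\varepsilon=1/4$, and $m$ and $n$ sufficiently large. With positive probability, both (T) and the conclusion of Theorem 1 hold. The errors in the unscaled problem are then at most $2\nu_k/\Delta$, and their sum is at most $c_0$.

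Monotonicity and summability imply $k(\nu_k+\eta_k)\to0$. Fix $\theta\in(0,1)$. For large $N$, every $k\ge\lfloor\theta N\rfloor$ is therefore regular. The terms of (1.5) are nondecreasing in $k$, so (3.8) gives

$$
Q_N\ge\kappa_\gamma\sum_{k=\lfloor\theta N\rfloor}^{N-1}\ln^+\frac1{N\nu_k}-O(N)\ge(1-\theta)\kappa_\gamma\Lambda_N-O(N).
$$

Also $\Lambda_N/N\to\infty$, because $k\nu_k\to0$. Let $N\to\infty$, and then $\theta,\gamma\to0$.

b) Suppose that $Q_N\le\vartheta N\ln\ln N$ for all large $N$. Fix an integer $K\ge4$, and let $J$ be large. For $j=J+1,\dots,2J$, take independent hard problems with horizons $N_j=K^j$ and $m=J$, each scaled by $\alpha=\Delta/(2\sqrt J)$. Their Cartesian product satisfies Assumption A.

The sub-problems of a scalar implementation split over the factors. Theorem 1 therefore applies to each factor, if we regard the hidden indices of the other factors as random choices of the implementation. Use $Q=Q_{N_j}$, $\varepsilon=1/(4J)$ and a sufficiently large $n$ in factor $j$. With positive probability, (S) and all $J$ conclusions hold together. Fix such an outcome.

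Let $e_{k,j}$ be the error in factor $j$. Minkowski's inequality gives

$$
\sum_j\Big(\sum_ke_{k,j}\Big)^2\le\Big(\sum_ke_k\Big)^2\le E^2 .
$$

Hence at most $J/4$ factors have $\sum_ke_{k,j}>2E/\sqrt J$. The windows $[N_j/K,N_j)$ are disjoint, so the sum of $e_k$ exceeds $4E/J$ on at most $J/4$ of them. Choose $j$ with neither property, and put $N=N_j$ and $e'_k=e_{k,j}/\alpha$. Then

$$
\sum_{k<N}e'_k\le c_0,\qquad\sum_{N/K\le k<N}e'_k\le\frac2{\sqrt J}.
$$

For large $J$, (3.2) and the summability of $\{\eta_k\}$ show that at most $N/K$ indices of this window are irregular. At most $N/K$ of its indices have $e'_k>2K/(N\sqrt J)$. At least $(1-3/K)N$ indices remain, and each has $t_k\ge\frac12\kappa_\gamma\ln J-O(1)$. By (3.8),

$$
(1-3/K)\big(\tfrac12\kappa_\gamma\ln J-O(1)\big)\le\frac{Q_N}N\le\vartheta\ln(2J\ln K).
$$

Let $J\to\infty$, and then $K\to\infty$ and $\gamma\to0$. We obtain $\vartheta\ge\kappa/2$. □

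*Remark 1.* The iterations counted in Theorem 1 occur before the method has converged. Every solution has $u^*=0$, whereas Lemma 2 gives $|u^k|\ge1/C_0$ for $1\le k\le N$.

*Remark 2.* Theorem 1 also applies to the classical ADM with penalty $\beta=r$ and no proximal terms. Replace the trivial second block by an unconstrained variable $y$ with $g=0$, and add the constraint $x-y=0$. Start with $y^0=x^0$ and a zero multiplier for this constraint. If the explicit $y$-step is performed exactly, that multiplier remains zero and $y^k=x^k$. The $x$-sub-problem is then the one studied above, with $r_k=\beta_k=r$.

## 4. A matching implementation and its cost

The upper bounds hold for general matrices. Throughout this section the matrices satisfy Condition C′ and $R_k,S_k\succeq rI$. They may be selected by any rule that uses a bounded number of evaluations per iteration.

**The extrapolated warm start.** Put $z^{-1}=z^0$. In iteration $k$:

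**Step 1.** *Apply Lemma 1 to (1.2), starting from $P_{\mathcal X}[2x^k-x^{k-1}]$.*

**Step 2.** *Apply Lemma 1 to (1.3), starting from $P_{\mathcal Y}[2y^k-y^{k-1}]$.*

**Step 3.** *Update the multiplier by (1.4).*

**Theorem 3.** *With suitable numbers of inner steps, this deterministic implementation has the following properties.*

*a) For every positive summable $\{\nu_k\}$, it meets (T) with $Q_N\le\bar\kappa\Lambda_N+O(N)$.*

*b) For every $E>0$, it meets (S) with $Q_N\le(\bar\kappa/2+o(1))N\ln\ln N$. In this case the numbers of inner steps are fixed in advance.*

Let $T_k$ be the exact iteration map with matrices $H_k,R_k,S_k$, and let

$$
p_k=\|2z^k-z^{k-1}-T_kz^k\|
$$

be the error of the extrapolation. We use the following fact repeatedly. If $\tilde x$ and $\tilde x'$ solve VIs on the same set with operators $F$ and $F'$, and $F'$ is $r$-strongly monotone, then

$$
\|\tilde x-\tilde x'\|\le\|F(\tilde x)-F'(\tilde x)\|/r. \tag{4.1}
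$$

In particular, $\|z^{k+1}-T_kz^k\|\le Ce_k$. The starting distances in Steps 1 and 2 are at most

$$
p_k\qquad\text{and}\qquad p_k+C\|x^{k+1}-\tilde x^{k+1}\|, \tag{4.2}
$$

respectively.

The next lemma rests on the monotonicity of step lengths, which He and Yuan [11] used for the exact method with fixed parameters.

**Lemma 6.** *Every run satisfies, for every $N\ge1$,*

$$
\sum_{k\le N}(k+1)p_k^2\le C\Big[\Delta^2+\Big(\sum_{k<N}e_k\Big)^2+\sum_{k<N}(k+1)e_k^2\Big]. \tag{4.3}
$$

*Proof.* We use the norms of [10],

$$
\|z\|_k^2=\|x\|_{R_k}^2+\|y\|_{S_k}^2+\|By\|_{H_k}^2+\|\lambda\|_{H_k^{-1}}^2 .
$$

They are uniformly equivalent to the Euclidean norm, and $\|z\|_{k+1}\le(1+C\eta_k)\|z\|_k$.

We first prove a two-point form of [10, Theorem 1]:

$$
\|T_kz-T_kz'\|_k^2\le\|z-z'\|_k^2-c\|(z-T_kz)-(z'-T_kz')\|^2. \tag{4.4}
$$

Write $(x,y,\lambda)=z-z'$, $(x^+,y^+,\lambda^+)=T_kz-T_kz'$ and $w=Ax^++By$, and omit the index $k$. Monotonicity in the two sub-problems gives

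$$
(x^+)^TR(x^+-x)+(y^+)^TS(y^+-y)\le(Ax^+)^T(\lambda-Hw)+(By^+)^T\lambda^+ .
$$

Since $\lambda^+=\lambda-H(Ax^++By^+)$, twice the right side equals

$$
\|\lambda\|_{H^{-1}}^2+\|By\|_H^2-\|\lambda^+\|_{H^{-1}}^2-\|By^+\|_H^2-\|w\|_H^2 .
$$

The squared $k$-norm of the difference thus decreases by at least $\|x^+-x\|_R^2+\|y^+-y\|_S^2+\|w\|_H^2$. Together with $\lambda-\lambda^+=H(w+B(y^+-y))$, this proves (4.4).

The constraint residuals and proximal displacements in the exact step from $z$ are at most $C\|z-T_kz\|$. Applying (4.1) to each sub-problem, and then (1.4), gives

$$
\|T_{k+1}z-T_kz\|\le C\eta_k\|z-T_kz\|. \tag{4.5}
$$

Put $d_k=z^k-T_kz^k$ and $\Gamma=\Delta+\sum_{k<N}e_k$. Let $z^*$ be a solution nearest to $z^0$. It is fixed by every $T_k$, so (4.4) yields

$$
\|z^{k+1}-z^*\|_{k+1}\le(1+C\eta_k)\Big(\sqrt{\|z^k-z^*\|_k^2-c\|d_k\|^2}+Ce_k\Big).
$$

Hence $\|z^k-z^*\|_k\le C\Gamma$ for $k\le N$. Squaring the inequality and summing then gives

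$$
\sum_{k<N}\|d_k\|^2\le C\Gamma^2. \tag{4.6}
$$

Next let $d'_k=z^{k+1}-T_kz^{k+1}$ and $\xi_k=z^{k+1}-T_kz^k$. Applied to $z^{k+1}$ and $z^k$, inequality (4.4) reads

$$
\|d'_k-\xi_k\|_k^2\le\|d_k-\xi_k\|_k^2-c\|d'_k-d_k\|^2 .
$$

Expanding, and using Young's inequality with $\|\xi_k\|\le Ce_k$, we get

$$
\|d'_k\|_k^2+\tfrac c2\|d'_k-d_k\|^2\le\|d_k\|_k^2+Ce_k^2 .
$$

By (4.5), $\|d_{k+1}-d'_k\|\le C\eta_k\|d'_k\|$. Thus, with new constants,

$$
\|d_{k+1}\|_{k+1}^2+c\|d_{k+1}-d_k\|^2\le(1+C\eta_k)\|d_k\|_k^2+Ce_k^2 .
$$

Set $a_k=\|d_k\|_k^2/\prod_{i<k}(1+C\eta_i)$. The products are bounded, so

$$
c\|d_{k+1}-d_k\|^2\le a_k-a_{k+1}+Ce_k^2 .
$$

Multiply by $k+1$, sum by parts and use (4.6):

$$
\sum_{k<N}(k+1)\|d_{k+1}-d_k\|^2\le C\Gamma^2+C\sum_{k<N}(k+1)e_k^2 .
$$

Finally, $p_0=\|d_0\|$ and $p_{k+1}=\|d_{k+1}-d_k+\xi_k\|$. This gives (4.3). □

*Proof of Theorem 3.* a) Work with the tolerances $\nu'_k=\min\{\nu_k,1/(k+1)\}$. In each sub-problem, estimate the starting distance by one evaluation, and take as many steps as (2.1) requires. By (4.2), each operator is evaluated at most $\bar\kappa\ln^+(p_k/\nu'_k)+C$ times. Since $\ln^+t\le t^2$, for $k<N$ we have

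$$
\ln^+\frac{p_k}{\nu'_k}\le(k+1)^2p_k^2+\ln\frac N{k+1}+\ln^+\frac1{N\nu_k}.
$$

Because $(k+1)e_k^2\le\nu_k$, the right side of (4.3) is bounded uniformly in $N$ and in the problem. The three terms above therefore sum to at most $O(N)$, $N$ and $\Lambda_N$, respectively.

b) For $0<\varepsilon\le1$, put

$$
\varepsilon_k=\frac{\varepsilon}{\sqrt{\ln(k+16)}\,\ln\ln(k+16)} .
$$

Then $\varepsilon_k\le\varepsilon$ and $\sum\varepsilon_k^2/(k+1)\le C\varepsilon^2$. By (2.1) and (4.2), using $\lceil\bar\kappa\ln(C/\varepsilon_k)\rceil$ evaluations in each sub-problem ensures $e_k\le\varepsilon_kp_k$. This number is $(\bar\kappa/2+o(1))\ln\ln k$.

Let $\Sigma_N$ be the left side of (4.3). The Cauchy–Schwarz inequality gives $(\sum_{k<N}e_k)^2\le C\varepsilon^2\Sigma_N$, and also $\sum_{k<N}(k+1)e_k^2\le\varepsilon^2\Sigma_N$. Lemma 6 now yields

$$
\Sigma_N\le C\Delta^2+C\varepsilon^2\Sigma_N .
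$$

For small $\varepsilon$ we conclude that $\Sigma_N\le C\Delta^2$ for all $N$, and hence $\sum e_k\le C\varepsilon\Delta$. Decreasing $\varepsilon$ if necessary gives (S). □

## 5. Concluding remarks

For $H_k=\beta_kI$ and $R_k=S_k=rI$, Theorems 2 and 3 apply together. Under their hypotheses they have the following consequences.

**The tolerances.** If $\nu_k$ is proportional to $(k+1)^{-1-a}$ with $a>0$, then $\Lambda_N\sim aN\ln N$. No inner solver or warm start removes the logarithm for this common choice. If $\nu_k$ is proportional to $1/((k+2)\ln^{1+a}(k+2))$, then $\Lambda_N\sim(1+a)N\ln\ln N$. Letting the errors adapt to the problem lowers the coefficient $1+a$ to $1/2$, but does not change the order.

**The proximal term.** For large $L/r$, the factor $\kappa$ is asymptotic to $L/(2r)$ for monotone and cocoercive operators, and to $\frac12\sqrt{L/r}$ for convex programs. This is the cost per iteration of the small proximal parameters recommended in [10]. Adjusting a scalar penalty within Condition C′ does not reduce it in the worst case.

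**The scope of the lower bounds.** The hard problems depend on the horizon, and their dimension grows with it. We make no claim about the asymptotic cost on one fixed problem. The bounds concern rules (T) and (S), so they do not apply to methods whose convergence rests on a different criterion. We leave open whether adaptively chosen non-scalar matrices can lower the cost, and what the exact leading constants are for $\mathcal M$ and $\mathcal G$.
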